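# The Cost of Converting Approximate to Pure Quantum Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical $(\varepsilon,\delta)$-locally private mechanism is always within total-variation distance $\delta$ of a purely $2\varepsilon$-private one. For quantum channels with output dimension $d$, Nuradha and Wilde obtained a purely $\varepsilon'$-private approximation with trace-distance error $\eta$ on every input, where $e^{\varepsilon'}=e^\varepsilon+d\delta/\eta$. We show that the dimension factor is necessary in the worst case over channels of arbitrary finite input dimension.

First, for every $\varepsilon>0$, their bound on $e^{\varepsilon'}$ is optimal up to a factor depending only on $\varepsilon$. This holds for all $d\ge3$, $\delta\in(0,1]$ and $0<\eta\le c_\varepsilon/\sqrt{\ln(2/\delta)}$, even for measurement channels.

Second, for fixed $\varepsilon,\delta,\eta>0$ and growing $d$, there is a sharp threshold in $\eta$. At or above it, a channel that ignores its input is a good enough approximation. Below it, $\varepsilon'\ge\ln d-O(\ln\ln d)$ is required. For measurement channels we compute the threshold exactly, and it tends to $\tanh(\varepsilon/4)>0$ as $\delta\to0$. For general channels it is $\varepsilon/(2\sqrt2)+O(\varepsilon^2+\delta)$.

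## I. Introduction

In local differential privacy (LDP), each person randomizes their own data before releasing it [1]. Pure $\varepsilon$-LDP bounds every likelihood ratio of the output by $e^\varepsilon$, while approximate $(\varepsilon,\delta)$-LDP allows an additive slack $\delta$. Classically, the two notions are close. Bun, Nelson and Stemmer [2] showed that non-interactive approximate protocols with small $\delta$ can be made pure. In a form stated by Cheu and Ullman [3], every $(\varepsilon,\delta)$-LDP mechanism $A$ admits a $2\varepsilon$-LDP mechanism $A'$ with
$$\max_x \mathrm{TV}\big(A(x),A'(x)\big)\le\delta. \tag{1}$$
No alphabet size appears in (1). Lower bounds for pure mechanisms therefore transfer to approximate ones when $\delta$ is small.

Quantum local differential privacy (QLDP) places the same requirement on a quantum channel, for all input states and all measurements of the output [4]. Nuradha and Wilde [5] found the exact trace-distance contraction of such channels and applied it to hypothesis testing, a task also studied in [6]. In the last proposition of their appendix, they gave a quantum conversion. Depolarizing the $d$-dimensional output of an $(\varepsilon,\delta)$-QLDP channel with probability $\eta$ moves each output by at most $\eta$ in trace distance, and it gives an $\varepsilon'$-QLDP channel with
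$$e^{\varepsilon'}=e^\varepsilon+\frac{d\delta}{\eta}. \tag{2}$$
They left open whether (2) can be used to transfer sample complexity lower bounds to $\delta>0$.

The factor $d$ is exponential in the number of output qubits, and (1) suggests that a better conversion might remove it. Later work on quantum privacy has treated utility tradeoffs [7], composition [8], entanglement breaking [9] and optimal mechanisms [10]. To our knowledge, neither a dimension-free conversion nor a lower bound matching (2) for $\eta\ge\delta$ has appeared.

### A. Contributions

We determine how far (2) can be improved. Throughout, $\varepsilon>0$ and $\delta\in(0,1]$, and the worst case is taken over all finite input dimensions.

First, we prove that (2) is order-optimal in $d$, $\delta$ and $\eta$ simultaneously (Theorem 1). For $d\ge3$ and $0<\eta\le c_\varepsilon/\sqrt{\ln(2/\delta)}$, there is an $(\varepsilon,\delta)$-QLDP measurement with at most $d$ outcomes whose pure approximations with error $\eta$ all satisfy $e^{\varepsilon'}\ge c_\varepsilon d\delta/\eta$.

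Second, we treat every fixed error $\eta>0$ (Theorem 2). If constant channels do not approximate all $(\varepsilon,\delta)$-QLDP channels to within $\eta$, then the worst-case $\varepsilon'$ is $(1+o(1))\ln d$ as $d\to\infty$. So no dimension-free conversion has smaller worst-case error than discarding the input.

Lastly, we locate the error at which this transition occurs (Proposition 3). For measurement channels it is
$$1-\frac{2(1-\delta)}{1+\sqrt{\delta+(1-\delta)e^\varepsilon}}. \tag{3}$$
This exceeds $\tanh(\varepsilon/4)$ for every $\delta>0$, whereas the classical error in (1) vanishes with $\delta$.

*Note on related work:* The constructions use several known ideas. The random measurement of Proposition 2 is of the kind used for metric uncertainty relations [11], and its analysis uses a standard norm bound for the uniform measurement [12]. The commutation pattern in Proposition 1 extends that of the Ising order and disorder operators, whose mutual exclusion is studied in [13]. Proposition 4 combines quadratic-phase unbiased bases [14] with a hashing argument as in quantum-to-classical extractors [15]. It is similar in spirit to the hidden matching problem [16].

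### B. Organization

Section II gives the definitions and the standard tools. Section III proves the optimality of (2), and Section IV establishes the threshold. Section V lists remaining questions. Three technical proofs are in the Appendix.

## II. Notation and Background

### A. Notation

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the operator norm (or the length of a vector), $\|\cdot\|_2$ for the Hilbert–Schmidt or $\ell_2$ norm, and $(x)_+=\max\{x,0\}$. A *test* is an operator $0\le M\le I$. The normalized trace distance is $T(\rho,\sigma)=\max_M\operatorname{Tr}[M(\rho-\sigma)]$, where the maximum is over tests. The *measurement channel* of a POVM $\{E_y\}$ is $\rho\mapsto\sum_y\operatorname{Tr}[E_y\rho]\,|y\rangle\langle y|$. We set
$$\gamma:=e^\varepsilon,\qquad t:=\frac{\gamma-1}{\gamma+1}.$$

### B. Privacy Models

**Definition 1 (Quantum Local Differential Privacy [4]).** A channel $\mathcal A$ is $(\varepsilon,\delta)$-QLDP if
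$$\operatorname{Tr}[M\mathcal A(\rho)]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\sigma)]+\delta$$
for all states $\rho,\sigma$ and all tests $M$. It is $\varepsilon$-QLDP, or pure, if this holds with $\delta=0$.

By [5, Theorem 5], any two outputs of an $(\varepsilon,\delta)$-QLDP channel satisfy
$$T(\mathcal A(\rho),\mathcal A(\sigma))\le\frac{\gamma-1+2\delta}{\gamma+1}\le t+\delta. \tag{4}$$

**Definition 2 (Conversion Cost).** An *$\eta$-approximation* of $\mathcal A$ is a channel $\mathcal A'$ between the same spaces with $T(\mathcal A(\rho),\mathcal A'(\rho))\le\eta$ for every state $\rho$. Define
$$\mathsf C_d(\varepsilon,\delta,\eta):=\sup_{\mathcal A}\ \inf\big\{e^{\varepsilon'}:\mathcal A\text{ has an }\varepsilon'\text{-QLDP }\eta\text{-approximation}\big\}.$$
The supremum is over $(\varepsilon,\delta)$-QLDP channels with output dimension at most $d$ and any input dimension. We write $\mathsf C^{\mathrm m}_d$ when $\mathcal A$ is restricted to measurement channels. The approximation $\mathcal A'$ is never restricted.

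The result (2) of [5] gives
$$1\le\mathsf C^{\mathrm m}_d\le\mathsf C_d\le e^\varepsilon+d\delta/\eta. \tag{5}$$
Since post-processing preserves QLDP, lower bounds on these costs also apply to simulating $\mathcal A$ by a pure channel with a larger output, followed by a decoder.

### C. Probabilistic Tools

Below, the $\xi_i$ are independent uniform signs.

- **(F1)** [17, Corollary 5.35] Let $G$ be an $M\times n$ matrix of independent real standard Gaussians. With probability at least $1-2e^{-u^2/2}$, we have $\big|\|Gx\|-\sqrt M\big|\le\sqrt n+u$ for all unit vectors $x$.
- **(F2)** [18] For real $\lambda_i$, we have $\mathbb E|\sum_i\lambda_i\xi_i|\ge\|\lambda\|_2/\sqrt2$.
- **(F3)** (Symmetrization and contraction [19, Lemmas 26.2 and 26.9].) For i.i.d. $y_1,\dots,y_N$ in a finite set and a bounded class of real functions $f$,
$$\mathbb E\sup_f\frac1N\sum_i|f(y_i)|\le\sup_f\mathbb E|f(y_1)|+\frac2N\,\mathbb E\sup_f\sum_i\xi_if(y_i).$$
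- **(F4)** [20, Theorem 6.6.1] Let $X_i$ be independent, centered, Hermitian $n\times n$ matrices with $\|X_i\|\le L$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\mathbb E\lambda_{\max}(\sum_iX_i)\le\sqrt{2v\ln n}+\frac13L\ln n$.

## III. Optimality of the Depolarizing Conversion

In this section, we construct two private measurements. The first forces every nearby measurement to have small minimum eigenvalues, and the second forces large maximum eigenvalues. We then make them share their outcomes.

Call a POVM $\{E_y\}$ with $N$ outcomes *$\nu$-flat* if, for every state $\rho$,
$$\sum_y\Big(\Big|\operatorname{Tr}[E_y\rho]-\frac1N\Big|-\frac tN\Big)_+\le\nu. \tag{6}$$
Call a family of positive semi-definite operators $\{E'_y\}$ *$\theta$-close* to $\{E_y\}$ if $\sum_y|\operatorname{Tr}[(E'_y-E_y)\rho]|\le\theta$ for every state $\rho$. Such a family need not sum to $I$.

**Lemma 1.**

(a) A $\nu$-flat POVM defines an $(\varepsilon,(1+\gamma)\nu)$-QLDP channel.

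(b) Let $\mathcal A'$ be an $\varepsilon'$-QLDP $\eta$-approximation of the measurement channel of $\{E_y\}$. Then the operators $E'_y:=\mathcal A'^\dagger(|y\rangle\langle y|)$ are $2\eta$-close to $\{E_y\}$, and $\lambda_{\max}(E'_y)\le e^{\varepsilon'}\lambda_{\min}(E'_y)$ for each $y$.

*Proof.* For (a), let $e_y(\rho)$ be the summand in (6). Since $1+t=\gamma(1-t)$,
$$\operatorname{Tr}[E_y\rho]-\gamma\operatorname{Tr}[E_y\sigma]\le e_y(\rho)+\gamma e_y(\sigma).$$
Multiply by $\langle y|M|y\rangle\in[0,1]$ and sum over $y$. For (b), closeness follows from data processing. The eigenvalue bound is Definition 1 applied to extreme eigenvectors of $E'_y$. ∎

### A. Forcing Small Minimum Eigenvalues

Fix $m\ge2$. Consider Hermitian unitaries $A_{y,j}$, for $y\in[N]$ and $j\in[m]$, with the following relations:

- Operators with the same $j$ commute.
- For $j<k$, the operators $A_{y,j}$ and $A_{z,k}$ commute if $y<z$ and anticommute if $y\ge z$.

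Such operators exist. Order the pairs $(y,j)$ and assign a qubit to each. Let each operator act as Pauli $X$ on its own qubit, and as Pauli $Z$ on the qubits of the earlier operators with which it must anticommute.

**Lemma 2 (Few Indices Are Biased).** There is an integer $N_0$, depending only on $m$, such that for every $N$ and every state $\rho$, fewer than $N_0$ indices $y$ satisfy $\big|\sum_j\operatorname{Tr}[A_{y,j}\rho]\big|>2$.

*Proof.* See Appendix A. ∎

**Proposition 1 (Small Minimum Eigenvalues).** There is $C_1=C_1(\varepsilon)\ge1$ with the following property. For every $N\ge1$, there is a $(C_1/N)$-flat POVM with $2N$ outcomes such that, in every $\theta$-close family, the minimum eigenvalues sum to at most $C_1\theta$.

*Proof.* Take $m=\lceil4/t^2\rceil$, let $n$ be the dimension of the space on which the $A_{y,j}$ act, and put
$$B_y:=\frac1{\sqrt m}\sum_jA_{y,j},\qquad E_{y,b}:=\frac{I+bB_y}{2N}\quad(b=\pm1).$$
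The terms of $B_y$ anticommute, so $B_y^2=I$ and $\operatorname{Tr}B_y=0$. In particular, $\{E_{y,b}\}$ is a POVM.

*Flatness:* The left side of (6) equals $\frac1N\sum_y(|\operatorname{Tr}[B_y\rho]|-t)_+$. Since $t\sqrt m\ge2$, Lemma 2 bounds it by $N_0/N$.

*Minimum eigenvalues:* The operator $\tau_{y,b}:=(I-bB_y)/n$ is a state, and $E_{y,b}\tau_{y,b}=0$. For each $j$, choose an orthonormal basis $\{e_{j,i}\}_{i\le n}$ of joint eigenvectors, so that $A_{y,j}e_{j,i}=x_{y,j,i}\,e_{j,i}$ with $x_{y,j,i}=\pm1$. Then
$$\tau_{y,b}=\frac1{mn}\sum_{j,i}\big(1-\sqrt m\,b\,x_{y,j,i}\big)\,|e_{j,i}\rangle\langle e_{j,i}|.$$
The vectors $e_{j,i}$ do not depend on $(y,b)$. Applying $\theta$-closeness to each of them gives
$$\sum_{y,b}\lambda_{\min}(E'_{y,b})\le\sum_{y,b}\operatorname{Tr}[(E'_{y,b}-E_{y,b})\tau_{y,b}]\le(1+\sqrt m)\theta.$$
Take $C_1=\max\{N_0,1+\sqrt m\}$. ∎

### B. Forcing Large Maximum Eigenvalues

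**Lemma 3 (Flat Measurements of Low Rank).** Let $\nu\in(0,1]$, and set
$$\alpha=t/10,\qquad\beta=\alpha^2\nu/32,\qquad r=\lceil8\alpha^{-2}\ln(8/\beta)\rceil.$$
For every $N\ge1/\beta$, there is a $\nu$-flat POVM in dimension $n=\lfloor\beta rN\rfloor$ with $N$ elements, each of rank at most $r$.

*Proof.* See Appendix B. ∎

**Proposition 2 (Large Maximum Eigenvalues).** There is $C_2=C_2(\varepsilon)$ with the following property. For $\nu\in(0,1]$ and $N\ge C_2/\nu$, there is a $\nu$-flat POVM with $N$ outcomes such that every $\theta$-close family with $\theta\le1/(C_2\sqrt{\ln(2/\nu)})$ satisfies
$$\sum_y\lambda_{\max}(E'_y)\ge N\nu/C_2.$$

*Proof.* Use the POVM of Lemma 3. For Hermitian $X$ and a uniformly random unit vector $\psi\in\mathbb C^n$,
$$\mathbb E|\langle\psi|X|\psi\rangle|\ge\frac{\|X\|_2}{4n}. \tag{7}$$
To see this, pass to a complex Gaussian vector. Then $n$ times the left side equals $\mathbb E|\sum_i\lambda_ie_i|$, where the $\lambda_i$ are the eigenvalues of $X$ and the $e_i$ are independent exponential variables of mean one. With an independent copy $(e_i')$, this is at least $\frac12\mathbb E|\sum_i\lambda_i(e_i-e'_i)|$. The differences are symmetric and have mean absolute value one, so Jensen's inequality and (F2) give (7).

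Averaging the definition of closeness over $\psi$ yields $\sum_y\|E'_y-E_y\|_2\le4n\theta$. Let $P_y$ project onto the support of $E_y$. Then
$$r\,\lambda_{\max}(E'_y)\ge\operatorname{Tr}[P_yE'_y]\ge\operatorname{Tr}E_y-\sqrt r\,\|E'_y-E_y\|_2.$$
If $\theta\le1/(8\sqrt r)$, summing over $y$ gives $\sum_y\lambda_{\max}(E'_y)\ge n/(2r)\ge\beta N/4$. The claim follows because $\beta/\nu$ depends only on $\varepsilon$ and $r=O_\varepsilon(\ln(2/\nu))$. ∎

### C. The Optimal Conversion Cost

**Theorem 1 (Order Optimality).** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $d\ge3$, $\delta\in(0,1]$ and $0<\eta\le c_\varepsilon/\sqrt{\ln(2/\delta)}$,
$$c_\varepsilon\Big(e^\varepsilon+\frac{d\delta}\eta\Big)\le\mathsf C^{\mathrm m}_d(\varepsilon,\delta,\eta)\le\mathsf C_d(\varepsilon,\delta,\eta)\le e^\varepsilon+\frac{d\delta}\eta.$$

*Proof.* By (5), it suffices to show that $\mathsf C^{\mathrm m}_d=\Omega_\varepsilon(d\delta/\eta)$. Put $\nu=\delta/(1+\gamma)$. Choose $C_3=C_3(\varepsilon)$ so that $d\delta>C_3$ implies both $d\ge2\lceil C_1/\nu\rceil$ and $d\ge2C_2/\nu$. In each case below, $\mathcal A'$ is an $\varepsilon'$-QLDP $\eta$-approximation of the channel we construct, and the $E'_y$ are as in Lemma 1(b).

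*Case $d\delta\le C_3$:* Take the POVM $\{E_y\}$ of Proposition 1 with $N=\lfloor(d-1)/2\rfloor\ge d/4$, and let
$$w=\frac{d\delta}{\max\{C_3,\,4C_1(1+\gamma)\}}\le1.$$
Use the elements $wE_y$ together with one erasure element $(1-w)I$. This channel is $(\varepsilon,\delta)$-QLDP by Lemma 1(a), because $w(1+\gamma)C_1/N\le\delta$.

On the outcomes other than erasure, $\{E'_y/w\}$ is $(2\eta/w)$-close to $\{E_y\}$. Summing over these outcomes gives
$$\sum_y\lambda_{\min}(E'_y)\le2C_1\eta,\qquad\sum_y\lambda_{\max}(E'_y)\ge w-2\eta.$$
If $\eta\le w/4$, Lemma 1(b) yields $e^{\varepsilon'}\ge w/(4C_1\eta)$. If $\eta>w/4$, the same inequality holds because its right side is less than one.

*Case $d\delta>C_3$:* Take the $\nu$-flat POVM of Proposition 1 with $2\lceil C_1/\nu\rceil$ outcomes. Split every element into the same number of equal parts, so that the number $N$ of outcomes lies in $[d/2,d]$. The result $\{E^{(1)}_y\}$ is still $\nu$-flat. Let $\{E^{(2)}_y\}$ be the POVM of Proposition 2 with $N$ outcomes, and set
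$$E_y:=E^{(1)}_y\oplus E^{(2)}_y.$$
Each outcome distribution of this POVM is a mixture of outcome distributions of the two summands. The left side of (6) is convex, so $\{E_y\}$ is $\nu$-flat and hence $(\varepsilon,\delta)$-QLDP.

The compressions of the $E'_y$ to either summand are $2\eta$-close to the POVM on that summand. Compression does not decrease $\lambda_{\min}$ and does not increase $\lambda_{\max}$. On the first summand, merge the split outcomes again. This preserves closeness and does not decrease the sum of the minimum eigenvalues. For $c_\varepsilon$ small enough, Propositions 1 and 2 now give
$$\sum_y\lambda_{\min}(E'_y)\le2C_1\eta,\qquad\sum_y\lambda_{\max}(E'_y)\ge\frac{d\nu}{2C_2}.$$
By Lemma 1(b), $e^{\varepsilon'}\ge d\nu/(4C_1C_2\eta)$. ∎

**Remark 1 (Comparison with Classical Inputs).** For $\eta\le\delta/2$, the order $d\delta/\eta$ is already forced by the classical mechanism that reveals its input with probability $\delta$ and erases it otherwise. The quantum content of Theorem 1 lies in the range $\eta\ge\delta$, where (1) bounds the classical cost by $e^{2\varepsilon}$.

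**Remark 2 (Reductions in Hypothesis Testing).** Replacing each of $k$ uses of a channel by a pure approximation and adding the errors calls for $\eta=O(1/k)$. In the range of Theorem 1, such a reduction must allow $e^{\varepsilon'}=\Omega_\varepsilon(kd\delta)$. So the approach considered in [5] cannot be made dimension-free by improving the conversion. This does not exclude approximations that are accurate only on the states being tested.

## IV. A Sharp Threshold for Dimension-Free Conversion

In this section, we allow any fixed error. We first compute the error achievable by constant channels, which are $0$-QLDP. We then show that any smaller error has a cost almost linear in $d$.

### A. The Radius of a Private Channel

Define $\operatorname{rad}(\mathcal A):=\min_\omega\max_\rho T(\mathcal A(\rho),\omega)$, where $\omega$ ranges over states. Let $\eta_\star(\varepsilon,\delta)$ be the supremum of the radius over all $(\varepsilon,\delta)$-QLDP channels. Let $\eta^{\mathrm m}_\star(\varepsilon,\delta)$ be the supremum over those that are measurement channels.

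**Lemma 4 (Dual Form of the Radius).** We have
$$\operatorname{rad}(\mathcal A)=\max\big\{\mathbb E_x\operatorname{Tr}[F_xR_x]-\|\mathbb E_xF_x\|\big\},$$
where the maximum is over finitely supported random pairs consisting of an output $R_x$ of $\mathcal A$ and a test $F_x$.

*Proof.* Let $\mathcal K$ be the convex hull of the pairs $(\operatorname{Tr}[F\mathcal A(\rho)],F)$, over states $\rho$ and tests $F$. This set is compact, and $\operatorname{rad}(\mathcal A)=\min_\omega\max_{(u,F)\in\mathcal K}(u-\operatorname{Tr}[F\omega])$. Exchange the minimum and maximum by the minimax theorem. ∎

**Proposition 3 (Largest Radius under Privacy Constraints).** Let $g=\delta+(1-\delta)\gamma$. Then
$$\eta^{\mathrm m}_\star(\varepsilon,\delta)=1-\frac{2(1-\delta)}{1+\sqrt g}. \tag{8}$$
For general channels, $\eta_\star\ge\eta_\star^{\mathrm m}$ and
$$\frac t{\sqrt{2(1+t^2)}}\le\eta_\star(\varepsilon,\delta)\le\frac{t(1+t)}{\sqrt2}+2\delta. \tag{9}$$

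*Proof.* We prove (8) here and (9) in Appendix C.

*Converse:* For a measurement channel, the tests in Lemma 4 can be taken diagonal. So we have distributions $P_x$ and functions $f_x$ with values in $[0,1]$. Let $p=\max_y\mathbb E_xf_x(y)$. Increase the $f_x$ until $\mathbb E_xf_x(y)=p$ for every $y$. This does not decrease $u:=\mathbb E_x\sum_yP_x(y)f_x(y)$.

Apply Definition 1 to $P_x$ and $P_{x'}$ with the test $f_x(1-f_{x'})$, and average over independent $x,x'$. We obtain
$$u(1-p)\le\gamma p(1-u)+\delta.$$
With $z=1+(\gamma-1)p$, this rearranges to
$$u-p\le\frac{\gamma+1-z-g/z}{\gamma-1}\le\frac{\gamma+1-2\sqrt g}{\gamma-1}.$$
The last expression equals the right side of (8), since $g-1=(1-\delta)(\gamma-1)$.

*Achievability:* Let $p=(1-\delta)/(1+\sqrt g)$, so that $p\le1/2$ and $(1-p)^2-\gamma p^2=\delta$. Use unary encoding [21]: measure $x\in[k]$ and release $k$ independent bits. Bit $x$ equals one with probability $1-p$, and each other bit equals one with probability $p$.

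For $x\ne x'$, the likelihood ratio exceeds one only when $(y_x,y_{x'})=(1,0)$. This event has probabilities $(1-p)^2$ and $p^2$ under the two inputs, so the channel is $(\varepsilon,\delta)$-QLDP. Take $x$ uniform and
$$f_x(y)=y_x\,\mathbf 1\Big\{\sum_iy_i\le pk+k^{2/3}\Big\}.$$
Then $\max_y\mathbb E_xf_x(y)\le p+k^{-1/3}$, while $u\to1-p$ as $k\to\infty$. Lemma 4 gives $\eta_\star^{\mathrm m}\ge1-2p$. ∎

### B. A Measurement with a Hidden Symbol

The next proposition gives, up to normalization, a measurement that returns a label $i$ and a symbol $a$. The label is almost uniform for every input. On a special ensemble of inputs, the label and the input almost always determine the symbol. Yet for any label fixed in advance, the input state carries almost no information about the corresponding symbol.

**Proposition 4 (Hidden Symbol).** Let $\beta\in(0,1)$, let $q\ge36/\beta^2$ be prime, and put $n=q^6$ and $N=\lceil300\beta^{-2}q\ln q\rceil$. There are operators $G_{i,a}\ge0$ on $\mathbb C^n$, for $i\in[N]$ and $a\in\mathbb F_q$, and a finite ensemble of pure states $\psi_z$ with symbols $a_z(i)\in\mathbb F_q$, such that the following hold with $B_i:=\sum_aG_{i,a}$:

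(i) $\operatorname{Tr}B_i=n$, and $\frac1N\sum_i|\operatorname{Tr}[B_i\rho]-1|\le\beta$ for every state $\rho$.

(ii) For all $i$ and $a$, the operator $J_{i,a}:=\mathbb E_z[\mathbf 1\{a_z(i)=a\}\,\psi_z]$ satisfies
$$\operatorname{Tr}[G_{i,a}J_{i,a}]\ge\frac{1-1/q}q,\qquad J_{i,a}\le\frac{(1+1/q)I+G_{i,a}}{qn}. \tag{10}$$

*Proof.* *Construction:* On $V=\mathbb F_q^3\times\mathbb F_q^3$, set $Q(u)=u_1^{\mathsf T}u_2$ and $u\cdot w=u_1^{\mathsf T}w_2+u_2^{\mathsf T}w_1$. Then $Q(u+w)=Q(u)+u\cdot w+Q(w)$. Let $\zeta=e^{2\pi\mathrm i/q}$, and define vectors in $\mathbb C^V$ by
$$\phi_{s,v}(u)=q^{-3}\zeta^{sQ(u)+v\cdot u},\qquad s\in\mathbb F_q,\ v\in V.$$
For each $s$, these form an orthonormal basis. For $s\ne h$, summing first over $u_2$ shows that $|\langle\phi_{s,v}|\phi_{h,v'}\rangle|^2=1/n$.

For $w\ne0$ with $Q(w)=0$, let $(Z_wf)(u)=\zeta^{u\cdot w}f(u)$ and $(X_wf)(u)=f(u+w)$. These unitaries commute, since $w\cdot w=0$. Let $\Pi^w_{a,b}$ project onto their joint eigenspace $Z_w=\zeta^a$, $X_w=\zeta^b$. Direct calculation gives $X_wZ_w^{-s}\phi_{s,v}=\zeta^{v\cdot w}\phi_{s,v}$, so
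$$P^w_{s,c}:=\sum_{v:\,v\cdot w=c}|\phi_{s,v}\rangle\langle\phi_{s,v}|=\sum_a\Pi^w_{a,\,sa+c}. \tag{11}$$
Thus $P^w_{s,c}$ has rank $n/q$ and corresponds to the line $b=sa+c$ in $\mathbb F_q^2$.

A label is a triple $y=(w,s,c)$. Put
$$G_{y,a}=q\,\Pi^w_{a,\,sa+c},\qquad B_y=q\,P^w_{s,c}.$$
Let $z=(h,v,a_0)$ be uniform on $\mathbb F_q\times V\times\mathbb F_q$, and let $\psi_z=|\phi_{h,v}\rangle\langle\phi_{h,v}|$. If $h\ne s$, define $a_z(y)$ as the solution of $sa+c=ha+v\cdot w$. If $h=s$, set $a_z(y)=a_0$.

*Property (ii):* We verify it for every label. If $h\ne s$, unbiasedness gives $\operatorname{Tr}[B_y\psi_z]=1$. By (11), only the intersection point of the two lines contributes, so $\operatorname{Tr}[G_{y,a_z(y)}\psi_z]=1$. Given $h\ne s$, the symbol $a_z(y)$ is uniform. This proves the first inequality in (10). Also by (11),
$$qn\,J_{y,a}=\frac Iq+\sum_{h\ne s}P^w_{h,\,sa+c-ha}.$$
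The $q-1$ lines in this sum pass through $(a,sa+c)$ and are otherwise disjoint. The sum is therefore at most $I+G_{y,a}$, which proves the second inequality.

*Property (i) for a random label:* Choose $s$ and $c$ uniformly. Independently, choose $w_1$ uniformly among nonzero vectors, and $w_2$ uniformly subject to $w_1^{\mathsf T}w_2=0$. For $u\ne0$,
$$|\mathbb E_w\zeta^{u\cdot w}|\le q^{-2}. \tag{12}$$
Indeed, the average over $w_2$ vanishes unless $u_1\in\mathbb F_qw_1$. If $u_1\ne0$, that event has probability $(q-1)/(q^3-1)$. If $u_1=0$, the expectation equals $-1/(q^3-1)$.

Fix $\rho$, and let $p_s(v)=\langle\phi_{s,v}|\rho|\phi_{s,v}\rangle$. Parseval's identity in $c$ and (12) give
$$\mathbb E_{w,c}\big(\operatorname{Tr}[B_y\rho]-1\big)^2=\sum_{\lambda\ne0}\mathbb E_w\Big|\sum_vp_s(v)\zeta^{\lambda v\cdot w}\Big|^2\le q\|p_s\|_2^2+\frac1q. \tag{13}$$
Define $D_s=\|p_s\|_2^{-1}\sum_vp_s(v)|\phi_{s,v}\rangle\langle\phi_{s,v}|$, so that $\|D_s\|_2=1$ and $\operatorname{Tr}[D_s\rho]=\|p_s\|_2$. For $s\ne h$, the number $\|D_s^{1/2}D_h^{1/2}\|^2$ is the spectral radius of $D_sD_h$. By unbiasedness, it is at most $\|D_sD_h\|_2=q^{-3}$. The operator $\sum_sD_s$ has the same norm as the block matrix $(D_s^{1/2}D_h^{1/2})_{s,h}$. Hence
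$$\sum_s\|p_s\|_2\le\Big\|\sum_sD_s\Big\|\le1+q\cdot q^{-3/2}\le2.$$
Taking square roots in (13) and averaging over $s$ gives $\mathbb E_y|\operatorname{Tr}[B_y\rho]-1|\le3/\sqrt q\le\beta/2$.

*Reducing the number of labels:* Draw $N$ labels independently. We have $\mathbb EB_y=I$, $\|B_y-I\|\le q$ and $\mathbb E(B_y-I)^2=(q-1)I$. Apply (F3) to the functions $y\mapsto\operatorname{Tr}[(B_y-I)\rho]$, and then (F4) to $X_i=\xi_i(B_{y_i}-I)$. Since $\ln n=6\ln q$,
$$\mathbb E\sup_\rho\frac1N\sum_i|\operatorname{Tr}[B_{y_i}\rho]-1|\le\frac\beta2+2\sqrt{\frac{12q\ln q}N}+\frac{4q\ln q}N\le\beta.$$
Some choice of $N$ labels therefore satisfies (i). ∎

### C. The Threshold

**Theorem 2 (Threshold for the Conversion Cost).** Fix $\varepsilon>0$, $\delta\in(0,1]$ and $\eta\in(0,1]$.

(a) If $\eta\ge\eta_\star(\varepsilon,\delta)$, then $\mathsf C_d(\varepsilon,\delta,\eta)=1$ for every $d$.

(b) If $\eta<\eta_\star(\varepsilon,\delta)$, there is $c=c(\varepsilon,\delta,\eta)>0$ such that, for all sufficiently large $d$,
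$$\frac{c\,d}{\ln d}\le\mathsf C_d(\varepsilon,\delta,\eta)\le e^\varepsilon+\frac{d\delta}\eta.$$

Both statements also hold with $\mathsf C_d^{\mathrm m}$ and $\eta_\star^{\mathrm m}$ in place of $\mathsf C_d$ and $\eta_\star$.

*Proof.* Constant channels give (a), and (5) gives the upper bound in (b).

For the lower bound, take an $(\varepsilon,\delta)$-QLDP channel $\mathcal R$ with radius greater than $\eta$, and let $k$ be its output dimension. After slightly depolarizing its output, we may assume that it is $(\varepsilon,\delta_0)$-QLDP with $\delta_0<\delta$ and still has radius greater than $\eta$. Fix $\beta\in(0,1)$ with
$$\operatorname{rad}(\mathcal R)\ge\eta+3\beta,\qquad\delta_0+2\beta(1+\gamma)\le\delta.$$
For a large prime $q$, round the probabilities in Lemma 4 to multiples of $1/q$. This gives outputs $R_a$ of $\mathcal R$ and tests $F_a$, indexed by $a\in\mathbb F_q$, such that
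$$u-\|\bar F\|\ge\eta+2\beta,\qquad u:=\frac1q\sum_a\operatorname{Tr}[F_aR_a],\quad\bar F:=\frac1q\sum_aF_a. \tag{14}$$

*The channel:* Using Proposition 4, release the label and pass the symbol through $a\mapsto R_a$:
$$\mathcal A(\rho)=\frac1{(1+\beta)N}\sum_{i=1}^N\sum_a\operatorname{Tr}[G_{i,a}\rho]\,|i\rangle\langle i|\otimes R_a+\operatorname{Tr}[E_0\rho]\,|0\rangle\langle0|\otimes R_0.$$
Here $E_0=I-\sum_iB_i/((1+\beta)N)$, which is positive semi-definite by property (i). If $\mathcal R$ is a measurement channel, then so is $\mathcal A$.

*Privacy:* Write $\mathcal A(\rho)=\sum_{i=0}^Np_\rho(i)|i\rangle\langle i|\otimes R_{\rho,i}$, where each $R_{\rho,i}$ is a mixture of the $R_a$ and hence an output of $\mathcal R$. The total-variation distance from $p_\rho$ to the uniform distribution on $[N]$ is
$$\frac1N\sum_{i=1}^N\Big(1-\frac{\operatorname{Tr}[B_i\rho]}{1+\beta}\Big)_+\le2\beta.$$
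So $\mathcal A(\rho)$ is within trace distance $2\beta$ of $\frac1N\sum_{i=1}^N|i\rangle\langle i|\otimes R_{\rho,i}$. Any two states of this form satisfy the $(\varepsilon,\delta_0)$ inequality, as one checks block by block. Thus $\mathcal A$ is $(\varepsilon,\delta_0+2\beta(1+\gamma))$-QLDP, and hence $(\varepsilon,\delta)$-QLDP.

*Distance from pure channels:* On input $\psi_z$, use the test $M_z=\sum_{i=1}^N|i\rangle\langle i|\otimes F_{a_z(i)}$. For any channel $\mathcal N$,
$$\mathbb E_z\operatorname{Tr}[M_z\mathcal N(\psi_z)]=\sum_{i,a}\operatorname{Tr}\big[(|i\rangle\langle i|\otimes F_a)\,\mathcal N(J_{i,a})\big]. \tag{15}$$
For $\mathcal N=\mathcal A$, the first inequality in (10) shows that (15) is at least
$$\frac{(1-1/q)u}{1+\beta}\ge u-\beta-\frac1q.$$
Now let $\mathcal N=\mathcal A'$ be $\varepsilon'$-QLDP. By the second inequality in (10) and $F_a\le I$, the quantity (15) is at most
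$$\Big(1+\frac1q\Big)\|\bar F\|+\frac1q\sum_i\operatorname{Tr}\big[(|i\rangle\langle i|\otimes I)\,\mathcal A'(B_i/n)\big].$$
Each $B_i/n$ is a state, so $\mathcal A'(B_i/n)\le e^{\varepsilon'}\mathcal A'(I/n)$. The sum over $i$ is therefore at most $e^{\varepsilon'}$.

If $\mathcal A'$ is an $\eta$-approximation of $\mathcal A$, the two values of (15) differ by at most $\eta$. Together with (14), this gives
$$e^{\varepsilon'}\ge\beta q-2.$$
The output dimension is $(N+1)k=O(q\ln q)$, with $k$ and $\beta$ fixed. For all large $d$, Bertrand's postulate supplies a prime $q=\Omega(d/\ln d)$ with $(N+1)k\le d$. ∎

**Corollary 1 (No Dimension-Free Conversion).** Let $\varepsilon>0$, $\delta\in(0,1]$ and $0\le\varepsilon'<\infty$. Then
$$\sup_{\mathcal A\ (\varepsilon,\delta)\text{-QLDP}}\ \inf_{\mathcal A'\ \varepsilon'\text{-QLDP}}\ \max_\rho T(\mathcal A(\rho),\mathcal A'(\rho))=\eta_\star(\varepsilon,\delta),$$
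where the supremum is over all finite dimensions. If $\mathcal A$ is restricted to measurement channels, the value is (3).

*Proof.* Constant channels give the upper bound. The lower bound follows from Theorem 2(b) by letting $d\to\infty$. ∎

**Remark 3 (Discontinuity at $\delta=0$).** For $\varepsilon'\ge\varepsilon$, the left side in Corollary 1 is zero at $\delta=0$. For every $\delta>0$ it exceeds $\tanh(\varepsilon/4)$, however large $\varepsilon'$ is.

## V. Concluding Remarks and Future Directions

We showed that the depolarizing conversion of [5] is order-optimal in $d$, $\delta$ and $\eta$ for fixed $\varepsilon$, when $d\ge3$ and $\eta\le c_\varepsilon/\sqrt{\ln(2/\delta)}$. For fixed parameters and growing $d$, its privacy parameter $\varepsilon'$ is optimal to leading order at every error below the largest radius of a private channel. Both obstructions already occur for classical outputs, so they are caused by the quantum input.

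Three questions remain. The constant $c_\varepsilon$ in Theorem 1 is exponentially small in a power of $1/\varepsilon$ as $\varepsilon\to0$, and we have not determined its correct order. We do not know whether the factor $\ln d$ in Theorem 2 can be removed outside the range of Theorem 1. Finally, (9) determines the threshold for quantum outputs only to leading order for small $\varepsilon$ and $\delta\ll\varepsilon$. In that regime it is $\sqrt2$ times the threshold for measurements.

## Appendix

### A. Proof of Lemma 2

Put $\kappa=1/(2m^2)$, $L=m(m+2)/\kappa^2$ and $N_0=(m+2)^L$. Suppose that $N_0$ indices satisfy the inequality in the lemma. The commutation relations survive deleting indices and changing the signs of operators. After purifying $\rho$ to a unit vector $\psi$, we may therefore assume that
$$\sum_j\langle\psi|A_{y,j}|\psi\rangle>2\qquad\text{for all }y\in[N_0]. \tag{16}$$

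Divide $[N_0]$ recursively into $m+2$ equal consecutive intervals, to depth $L$. For an interval $J$, define the Hermitian contractions $H_j(J)=|J|^{-1}\sum_{y\in J}A_{y,j}$, and let $e(J)=\sum_j\|H_j(J)\psi\|^2\in[0,m]$. Averaging over the children $J'$ of $J$ gives
$$\mathbb E_{J'}e(J')-e(J)=\mathbb E_{J'}\sum_j\|(H_j(J')-H_j(J))\psi\|^2.$$
If one of the norms on the right exceeds $\kappa$, some child has $e(J')>e(J)+\kappa^2/(m+2)$. This cannot happen $L$ times in succession. So there is an interval $J$, with children $J_0<\dots<J_{m+1}$, such that
$$\|(H_j(J_i)-H_j(J))\psi\|\le\kappa\qquad\text{for all }i,j. \tag{17}$$

The operators $K_j:=H_j(J_j)$, for $j\in[m]$, commute. Fix $j<k$, and write
$$P=K_j,\quad Q=K_k,\quad P'=H_j(J_{m+1}),\quad Q'=H_k(J_0).$$
The pairs $(P,Q')$, $(P',Q')$ and $(P',Q)$ anticommute. Let $\approx$ denote distance at most $2\kappa$. By (17),
$$PQ\psi\approx PQ'\psi=-Q'P\psi\approx-Q'P'\psi=P'Q'\psi\approx P'Q\psi=-QP'\psi\approx-QP\psi=-PQ\psi.$$
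Hence $\|K_jK_k\psi\|\le4\kappa$.

Numbers $x_j\in[-1,1]$ satisfy $\sum_jx_j\le1+\sum_{j<k}|x_jx_k|$, by the Bonferroni inequality for independent events of probabilities $|x_j|$. Apply this in a joint eigenbasis of the $K_j$, and use (17) again:
$$\sum_j\langle\psi|H_j(J)|\psi\rangle\le m\kappa+1+4\kappa\binom m2<2.$$
This contradicts the average of (16) over $y\in J$. ∎

### B. Proof of Lemma 3

Let $G_1,\dots,G_N$ be independent $r\times n$ real standard Gaussian matrices. For $S\subseteq[N]$ of size $s\ge1$, let $G_S$ be the $rs\times n$ matrix obtained by stacking the $G_y$ with $y\in S$. Apply (F1) with $u_s^2=2s\ln(8eN/s)$. Since $\binom Ns\le(eN/s)^s$, the total failure probability is at most $2\sum_{s\ge1}8^{-s}<1$. Fix matrices for which (F1) holds for every $S$.

With $h=\sqrt n+u_s$, we have
$$\|G_S^{\mathsf T}G_S-rsI\|\le2h\sqrt{rs}+h^2\le\alpha rs+\frac4\alpha(n+u_s^2).$$
The inequality $\ln(ex)\le x$ gives $u_s^2\le2s\ln(8/\beta)+2\beta N$. Set $W_S=G_S^{\mathsf T}G_S/(rN)$. By the choices of $r$ and $n$,
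$$\Big\|W_S-\frac sNI\Big\|\le\frac{2\alpha s}N+\frac{8\beta}\alpha.$$
In particular, $W:=W_{[N]}$ satisfies $\|W-I\|\le3\alpha<1/2$.

Define $E_y=W^{-1/2}W_{\{y\}}W^{-1/2}$. These operators form a POVM on $\mathbb C^n$ and have rank at most $r$. Moreover,
$$\Big\|\sum_{y\in S}E_y-\frac sNI\Big\|\le2\Big\|W_S-\frac sNW\Big\|\le\frac{ts}N+\frac{16\beta}\alpha.$$
Given $\rho$, apply this to the set of outcomes with probability above $(1+t)/N$, and to the set with probability below $(1-t)/N$. The left side of (6) is then at most $32\beta/\alpha\le\nu$. ∎

### C. Proof of the Bounds in (9)

*Achievability:* Let $\Gamma_1,\dots,\Gamma_k$ be anticommuting Hermitian unitaries, and let $s=(\gamma-1)/\sqrt{1+\gamma^2}$. Measure $x\in[k]$ and prepare $R_x\propto I+s\Gamma_x$. (See [10] for the advantage of quantum outputs under pure privacy.) For $x\neq x'$ we have $\|\Gamma_x-\gamma\Gamma_{x'}\|=\sqrt{1+\gamma^2}$, so $R_x\le\gamma R_{x'}$ and the channel is $\varepsilon$-QLDP.

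Take $x$ uniform and $F_x=(I+\Gamma_x)/2$. By Lemma 4, the radius is at least $(s-k^{-1/2})/2$. Let $k\to\infty$, and note that $s/2=t/\sqrt{2(1+t^2)}$.

*Converse:* Take an optimal ensemble in Lemma 4, and put
$$U_x=2(F_x-\mathbb E_{x'}F_{x'}),\qquad V=\mathbb E_xU_x^2,\qquad s=\mathbb E_x\operatorname{Tr}[U_xR_x].$$
The radius is at most $s/2$. We also have $U_x^2\le4I$ and $V\le\mathbb E_x(2F_x-I)^2\le I$. Comparing $R_x$ with $\mathbb E_xR_x$ by (4) gives
$$K:=2+\mathbb E_x\operatorname{Tr}[(U_x^2+V)R_x]\le4(1+t+\delta).$$

The operator $(\sqrt2I+U_x-U_{x'})^2/12$ is a test, since $\|U_x-U_{x'}\|\le2$. Apply Definition 1 to $R_x$ and $R_{x'}$ with this test, and average over independent $x,x'$. Because $\mathbb E_xU_x=0$,
$$K+2\sqrt2\,s\le\gamma(K-2\sqrt2\,s)+12\delta.$$
Therefore
$$\frac s2\le\frac{tK}{4\sqrt2}+\frac{3\delta}{2\sqrt2}\le\frac{t(1+t)}{\sqrt2}+2\delta.\qquad∎$$
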